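# Derandomizing Counterfactual Risk Minimization: When Is the Mode as Good as a Sample?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a risk guarantee for a softmax policy over structured outputs carries over to its deterministic MAP prediction. The question arises in Counterfactual Risk Minimization (CRM), where logged bandit feedback certifies the stochastic policy but the MAP rule is cheaper to deploy. We show that the answer is governed by the Hamming length $L$ of the longest edge of the convex hull of the outputs. The Hamming risk of the MAP rule is at most $O(L\log\log L)$ times that of the softmax policy, whatever the number of labels, the weights and the data distribution. Conversely, every output space suffers a factor $\Omega(L)$ once one of its labels is split into variants. For general Lipschitz losses, the two risks differ by at most a variance term that needs no feedback to evaluate. For matroid constraints the worst factor lies between $\sqrt5$ and $3.38$, so the classical factor 2 for independent labels already fails for spanning trees. For rankings the factor is linear in the number of items.

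## 1. Introduction

Interaction logs record feedback only for the predictions that a system made. Swaminathan & Joachims (2015) showed how to learn from such logs by minimizing an upper confidence bound on the risk of a stochastic policy. Their algorithm, POEM, applies this CRM principle to softmax policies over exponentially large output spaces.

Randomness is essential to the guarantee. A deterministic policy selects one output among exponentially many, and the log may almost never contain it. Randomness is also inconvenient, since sampling a structured output can be much more expensive than finding the highest-scoring one. Swaminathan & Joachims (2015, Section 6.3) therefore tried replacing the learnt policy by its mode, the MAP prediction, and found that this did no harm on their multi-label benchmarks. Their generalization bound for the learnt policy does not cover this replacement.

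We ask for which output spaces the replacement is safe. In those benchmarks the policy samples its labels independently. The mode is then a label-wise majority vote, which at most doubles the Hamming loss. This argument breaks under a slate size, a budget or a tree constraint, because the mode can then contain labels that the policy almost never selects.

Our main finding is that safety depends on the edges of the polytope spanned by the outputs. If no edge changes more than $L$ labels, the mode has at most
$$32\,L\log_2\log_2(4L)$$
times the expected Hamming loss of a sample. No assumption on margins, weight norms or correlations is needed. The bound is optimal up to the doubly logarithmic factor, and we do not know whether that factor is necessary. Among families of output spaces that allow a label to be split into variants, bounded edge length is therefore both necessary and sufficient for a constant-factor guarantee.

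Section 2 discusses earlier work, and Section 3 describes the setting. Section 4 proves the bound, derives risk certificates for MAP predictions, and gives the converse. Section 5 sharpens the constant for matroids. Section 6 works through common prediction problems, and Section 7 concludes.

## 2. Related Work

Guarantees that relate a randomized predictor to a deterministic one are mainly of two kinds. The first kind aggregates the random predictions. A majority vote has at most twice the risk of its Gibbs classifier (Langford & Shawe-Taylor, 2002), and second-order refinements extend to structured outputs (Laviolette et al., 2014). The feasible output closest on average to a sample also loses at most a factor 2, by the triangle inequality. These rules need the marginals of the policy. We analyze the plain argmax, which does not.

The second kind randomizes the weight vector and compares the perturbed and unperturbed decoders through a margin (McAllester, 2007; London et al., 2016). The resulting bounds involve a margin loss and the norm of the weights. Our inequality involves only the two risks. It can therefore be combined with any counterfactual bound for the stochastic policy, including later ones (London & Sandler, 2019; Sakhi et al., 2024).

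That a mode can be unrepresentative is well known in text generation (Eikema & Aziz, 2020). One bad output can outscore each of many good ones (Yoshida et al., 2023), and our lower bounds use this mechanism. Classical inequalities between mean and mode, such as that of Darroch (1964), are one-dimensional. We know of no earlier dimension-free comparison of MAP and softmax Hamming risk under combinatorial constraints, even for spanning trees.

Our two lemmas have close relatives. Lemma 1 is a sensitivity statement of the type studied by Cook et al. (1986). Lemma 2 uses randomized pipage rounding (Ageev & Sviridenko, 2004; Chekuri et al., 2010) to bound joint entropy from below by marginal entropies. Anari et al. (2018) proved such a bound for matroids. Eldan & Shamir (2020) proved one under a covariance condition on all exponential tilts, also by tracking both entropies along a martingale. Alimohammadi et al. (2021) connect correlation conditions of this kind to short polytope edges. Lemma 2 assumes only short edges.

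## 3. Prediction Setting: Softmax Policies and Their Modes

Let $\mathcal Y\subseteq\{0,1\}^q$ be a set of at least two feasible outputs. We identify an output with the set of labels it contains and write $\Delta$ for Hamming distance. Logarithms and entropies are in base 2, and $H_2$ is the binary entropy function.

We assume that the joint feature map is linear in the output, $\phi(x,y)=\sum_i y_i\phi_i(x)$. The map $x\otimes y$ used in the POEM experiments is an example. A weight vector $w$ and an input $x$ give label scores $\theta_i=w\cdot\phi_i(x)$, and two policies:
$$
h_w(y\mid x)=\frac{\exp(\theta\cdot y)}{\sum_{y'\in\mathcal Y}\exp(\theta\cdot y')},
\qquad
h^{map}_w(x)\in\operatorname*{argmax}_{y\in\mathcal Y}\ \theta\cdot y .
$$
For a loss $\delta(x,y)\in[-1,0]$, the risk of a policy is $R(h)=\mathbb E_x\mathbb E_{y\sim h(x)}\delta(x,y)$.

**Why direct evaluation fails.** Suppose that a logging policy $h_0$ collected the data and that importance weights are clipped at $M$. For a deterministic policy $g$, the clipped risk estimate has expectation
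$$
\mathbb E_x\big[\delta(x,g(x))\min\{1,\,Mh_0(g(x)\mid x)\}\big]\ \ge\ -M\sup_{x,y}h_0(y\mid x).
$$
When all propensities are much smaller than $1/M$, this is close to the worst possible risk, however good $g$ is. A stochastic policy close to $h_0$ has no such problem.

**The derandomization factor.** With $w$ and $x$ fixed, write $h$ for the softmax distribution, $Y\sim h$ for a sample, and $\hat y$ for a mode. Let $\kappa(\mathcal Y)$ be the smallest constant such that
$$
\Delta(\hat y,y^*)\ \le\ \kappa(\mathcal Y)\;\mathbb E\,\Delta(Y,y^*) \tag{1}
$$
for all $\theta\in\mathbb R^q$, all modes $\hat y$ and all targets $y^*\in\mathcal Y$. Ties are immaterial, since an arbitrarily small change of $\theta$ makes any chosen mode unique.

Every output is a vertex of the polytope $\operatorname{conv}(\mathcal Y)$. Define
$$
L(\mathcal Y)=\max\{\Delta(a,b):\ a,b\text{ are adjacent vertices of }\operatorname{conv}(\mathcal Y)\}.
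$$
This can be far smaller than the diameter of $\mathcal Y$. For example, adjacent spanning trees differ by a single exchange. Table 1 summarizes our results for common spaces.

*Table 1. Edge length and worst-case derandomization factor.*

| Output space | $L$ | Worst-case $\kappa$ |
|---|---|---|
| Unconstrained labels | $1$ | $2$ (classical) |
| Slates of a fixed size | $2$ | $2$ |
| Spanning trees, matroid bases | $2$ | between $\sqrt5$ and $3.38$ |
| One budget, integer sizes at most $a$ | $\le 2a+1$ | $\Omega(a)$ and $O(a\log\log a)$ |
| $c$ overlapping quotas | $\le(2c+1)^c$ | bounded in terms of $c$ |
| Rankings of $n$ items | $2n$ | $\Theta(n)$ |

## 4. Derandomization Principle: Short Edges

Short edges have two consequences. The best output responds gradually when labels are forced on or off, and there are many outputs between any two distant ones.

For $J\subseteq\{1,\dots,q\}$, call $u\in\mathcal Y$ *$J$-optimal* if it has the highest score among the outputs that agree with it on $J$. A $J$-optimal output is also $J'$-optimal for every $J'\supseteq J$.

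**Lemma 1.** *Let $u$ be $J$-optimal, and let $y\in\mathcal Y$ differ from $u$ in $m$ coordinates of $J$. Then some $J$-optimal $v$ agrees with $y$ on $J$ and satisfies $\Delta(u,v)\le Lm$.*

*Proof.* Suppose that $u$ maximizes a linear function $f$ over $\mathcal Y$, and that $f'$ differs from $f$ only in the coefficient of coordinate $i$. We first show that $u$ or a neighbor of $u$ maximizes $f'$.

Let $v$ maximize $f'$. If $v_i=u_i$, then $f'(v-u)=f(v-u)\le0$, so $u$ is a maximizer. Otherwise write $v-u=\sum_jc_j(u^j-u)$, where $c_j\ge0$ and the $u^j$ are the neighbors of $u$. Let $N=\{j:u^j_i\ne u_i\}$. Coordinate $i$ of this identity gives $\sum_{j\in N}c_j=1$. For $j\notin N$ we have $f'(u^j-u)=f(u^j-u)\le 0$. Thus $f'(v-u)\le\sum_{j\in N}c_jf'(u^j-u)$, and some $u^j$ maximizes $f'$.

For $a\in\mathcal Y$, now let $f_a(z)=\theta\cdot z+K\sum_{i\in J}(2a_i-1)z_i$. For large $K$, its maximizers are exactly the $J$-optimal outputs that agree with $a$ on $J$. The functions $f_u$ and $f_y$ differ in $m$ coefficients. Change these one at a time. ∎

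**Lemma 2.** *Every $\nu\in\operatorname{conv}(\mathcal Y)$ is the mean of a random output $X$ with $H(X)\ge\frac1L\sum_iH_2(\nu_i)$. Consequently, for $a,b\in\mathcal Y$, the set $[a,b]$ of outputs $y$ with $a\cap b\subseteq y\subseteq a\cup b$ satisfies*
$$
h([a,b])\ \ge\ 2^{\Delta(a,b)/L}\sqrt{h(a)h(b)}. \tag{2}
$$

*Proof.* We use induction on the dimension of the smallest face containing $\nu$. The claim is trivial at a vertex. Otherwise, take the line through $\nu$ parallel to an edge of this face. It leaves the face at two points $\nu^0,\nu^1$. Both lie in faces of lower dimension, and both agree with $\nu$ outside a common set of at most $L$ coordinates.

Choose a random bit $\xi$ with $\mathbb E\nu^\xi=\nu$. Given $\xi$, draw $X$ from the distribution that induction provides for $\nu^\xi$. The mutual information $I(X_i;\xi)=H_2(\nu_i)-\mathbb EH_2(\nu_i^\xi)$ is at most $I(X;\xi)$, and it is nonzero for at most $L$ indices. Hence
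$$
H(X)=H(X\mid\xi)+I(X;\xi)\ \ge\ \frac1L\sum_i\mathbb EH_2(\nu^\xi_i)+\frac1L\sum_iI(X_i;\xi)=\frac1L\sum_iH_2(\nu_i).
$$

For (2), take $\nu=(a+b)/2$. Then $X\in[a,b]$ and $H(X)\ge\Delta(a,b)/L$. Jensen's inequality gives $\log h([a,b])\ge H(X)+\mathbb E\log h(X)$. Since $\log h$ is affine, the last term equals $\frac12\log(h(a)h(b))$. ∎

**Derandomization bound.** Suppose that much of the probability lies near $y^*$, while the mode is at a large distance $k$. By (2), moving an output near $y^*$ towards the mode should uncover about $2^{k/L}$ times its own probability. This would exceed the total probability, unless many different outputs move to the same places.

These collisions are the main difficulty. They occur when the labels that distinguish two outputs are covered by labels of the mode. A direct count of the collisions costs a factor $\log L$. We instead replace the mode by a sequence of slightly smaller sets, each of which roughly halves the information lost in collisions.

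**Theorem 1.** *Let $L=L(\mathcal Y)$ and $\ell=\log\log(4L)$. If $y^*\in\mathcal Y$ and $s\ge1$ satisfy $\Pr[\Delta(Y,y^*)\le s]\ge2^{-s}$, then every mode satisfies $\Delta(\hat y,y^*)\le16L\ell s$. In particular,*
$$
\kappa(\mathcal Y)\ \le\ 32\,L\log\log(4L).
$$

*Proof.* Flipping a coordinate and negating its score preserves probabilities, distances and $L$. We may therefore assume that $y^*=\emptyset\in\mathcal Y$. Let $k=|\hat y|$ and $r=k/(Ls)$. Since $\ell\ge1$, we may also assume that $r\ge16$.

Call an output *small* if it has at most $s$ labels. Let $Q$ be $h$ conditioned on the small outputs, so that $Q(y)\le2^sh(y)$. For any set $A$ of labels, define
$$
\sigma(A)=-\log Q\{y:\ y\cap A=\emptyset\}.
$$
This is nondecreasing in $A$, and it is finite because $Q(\emptyset)>0$.

Call $u\in\mathcal Y$ *stable* if no feasible subset of $u$ has a higher score. Equivalently, $u$ is $u^c$-optimal, where $u^c$ is the complement of $u$.

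*Step 1: inserting a small output and removing it again.* Let $u$ be stable, and let $y$ be small and disjoint from $u$. Lemma 1 with $J=u^c$ gives a $u^c$-optimal output $z=z(u,y)$ with
$$
z\setminus u=y,\qquad h(z)\ge h(y),\qquad |z\cap u|\ge|u|-Ls. \tag{3}
$$
The middle inequality holds because $y$ agrees with $z$ on $u^c$.

The output $z$ is also $(z\cap u)^c$-optimal, and it differs from $\emptyset$ in $|y|$ of those coordinates. A second use of Lemma 1 gives an output $u'=u'(u,y)$ that has the highest score among the feasible subsets of $z\cap u$. It satisfies
$$
u'\text{ is stable},\qquad u'\subseteq z\cap u,\qquad |u'|\ge|u|-2Ls. \tag{4}
$$
Fix one choice of $z$ and $u'$ for each pair $(u,y)$.

*Step 2: large stable sets are hard to avoid.* Fix a stable $u$, and let $y$ range over the small outputs disjoint from it. The sets $[y,z(u,y)]$ are pairwise disjoint, because every member of such a set equals $y$ outside $u$. Also $\Delta(y,z)=|z\cap u|$. By (2) and (3),
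$$
1\ \ge\ \sum_y2^{|u|/L-s}h(y)\ \ge\ 2^{|u|/L-2s-\sigma(u)} .
$$
Thus every stable $u$ satisfies
$$
|u|/L\ \le\ \sigma(u)+2s. \tag{5}
$$

*Step 3: an initial stable set.* Draw four independent samples $\mathbf W=(W^1,\dots,W^4)$ from $Q$. Their union $B$ has at most $4s$ labels. Apply Lemma 1 to $\hat y$ and $\emptyset$ with $J=\hat y^c\cup B$. This gives a stable $U_0\subseteq\hat y\setminus B$ with $|U_0|\ge k-4Ls$.

Every $y$ with $y\cap\hat y=W^1\cap\hat y$ is disjoint from $U_0$. A set of size $k\ge s$ has at most $(ek/s)^s$ subsets of size at most $s$. Therefore
$$
\mathbb E\,\sigma(U_0)\ \le\ H(W^1\cap\hat y)\ \le\ s\log(ek/s). \tag{6}
$$

*Step 4: halving.* Let $U$ be a random stable set, jointly distributed with $\mathbf W$ and always disjoint from $B$. Put $\Sigma=\mathbb E\sigma(U)$. Given $U$, use fresh randomness to draw $V$ from $Q$ conditioned on $V\cap U=\emptyset$. Let $Z=z(U,V)$ and $U'=u'(U,V)$. We claim that
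$$
\mathbb E\,\sigma(U')\ \le\ \tfrac12\Sigma+\tfrac32s. \tag{7}
$$

For any random variable $X$ and fixed distribution $P$, we have $I(X;U)\le\mathbb E\,\mathrm{KL}(P_{X\mid U}\,\|\,P)$. Taking $P=Q$ gives $I(V;U)\le\Sigma$. For fixed $u$, the map $y\mapsto z(u,y)$ is injective by (3), so
$$
\Pr[Z=z(u,y)\mid U=u]=2^{\sigma(u)}Q(y)\ \le\ 2^{\sigma(u)+s}\,h(z(u,y)).
$$
Taking $P=h$ then gives $I(Z;U)\le\Sigma+s$. Since $\mathbf W\to U\to(V,Z)$ is a Markov chain,
$$
I(V;\mathbf W)\le\Sigma,\qquad I(Z;\mathbf W)\le\Sigma+s.
$$

Let $O=Z\cap B$. Since $U$ is disjoint from $B$, we have $O=V\cap B$. Thus $O$ is a subset of both $V$ and $B$, which gives $H(O\mid V)\le s$ and $H(O\mid\mathbf W)\le4s$. It follows that
$$
H(O)=H(O\mid V)+I(O;V)\ \le\ H(O\mid V)+I(\mathbf W;V)+H(O\mid\mathbf W)\ \le\ \Sigma+5s .
$$
The set $A=Z\setminus O$ is a function of $(Z,O)$, so
$$
I(A;\mathbf W)\ \le\ I(Z;\mathbf W)+H(O)\ \le\ 2\Sigma+6s .
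$$

On the other hand, all four samples are disjoint from $A$. The conditional law of $\mathbf W$ given $A$ is therefore supported on an event of $Q^{\otimes4}$-probability $2^{-4\sigma(A)}$. Hence
$$
I(A;\mathbf W)=\mathbb E\,\mathrm{KL}(P_{\mathbf W\mid A}\,\|\,Q^{\otimes4})\ \ge\ 4\,\mathbb E\,\sigma(A).
$$
Finally $U'\subseteq Z\cap U\subseteq A$, so $\sigma(U')\le\sigma(A)$. This proves (7).

*Step 5: iteration.* The set $U'$ is again stable and disjoint from $B$, so Step 4 can be repeated. After $t$ rounds starting from $U_0$, equations (4), (6) and (7) give
$$
|U_t|\ge k-(4+2t)Ls,\qquad \mathbb E\,\sigma(U_t)\le2^{-t}s\log(ek/s)+3s .
$$
Take expectations in (5) and divide by $s$:
$$
r\ \le\ 9+2t+2^{-t}\log(eLr).
$$
Choose $t=\lceil\ell\rceil$, so that $2^t\ge\log(4L)\ge2$. Since $r\ge16$, the last term is at most $1+\frac12\log r\le1+r/8$. Hence $\frac78r\le12+2\ell\le14\ell$, which gives $r\le16\ell$.

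For the bound on $\kappa$, suppose that $\hat y\ne y^*$. Then $h(y^*)\le\frac12$, so $s=2\,\mathbb E\Delta(Y,y^*)$ is at least 1. Markov's inequality gives $\Pr[\Delta(Y,y^*)\le s]\ge\frac12\ge2^{-s}$, and the first statement applies. ∎

### 4.1. Certifying the MAP Policy

Logged feedback need not be the distance to a correct output. Inequality (1) also controls every loss that changes gradually with the prediction. Define the total label variance of a policy by
$$
T(w)=\mathbb E_x\sum_{i=1}^q\operatorname{Var}_{Y\sim h_w(x)}(Y_i).
$$

**Corollary 1.** *Let $\kappa=\kappa(\mathcal Y)$. The following hold for all $w$.*

*(a) If $\delta(x,y)=\Delta(y^*(x),y)/q-1$ with $y^*(x)\in\mathcal Y$, then*
$$1+R(h_w^{map})\le\kappa\,(1+R(h_w)).$$

*(b) If $|\delta(x,y)-\delta(x,y')|\le\rho\,\Delta(y,y')$ for all $x,y,y'$, then*
$$|R(h_w^{map})-R(h_w)|\le2\rho\kappa\,T(w).$$

*Proof.* Part (a) is (1) averaged over $x$. For (b), use an independent sample $Y'\sim h$ as the target in (1):
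$$
|\delta(x,\hat y)-\mathbb E\delta(x,Y')|\le\rho\,\mathbb E\Delta(\hat y,Y')\le\rho\kappa\,\mathbb E\Delta(Y,Y')=2\rho\kappa\sum_i\operatorname{Var}(Y_i).
$$
Then average over $x$. ∎

These inequalities are deterministic. Suppose that $\bar R(w)$ bounds $R(h_w)$ for all $w$ with probability $1-\gamma$, as in Theorem 1 of Swaminathan & Joachims (2015). Under the condition in (b), on the same event,
$$
R(h_w^{map})\ \le\ \bar R(w)+2\rho\kappa\,T(w)\qquad\text{for all }w. \tag{8}
$$
A learner who intends to deploy the mode can thus add a second variance penalty to the CRM objective. This penalty depends on the input distribution, but not on feedback or propensities.

### 4.2. When is MAP prediction safe?

A long edge alone need not be harmful: the space $\{0^q,1^q\}$ has $\kappa=2$. It becomes harmful when a label has interchangeable versions, such as several creatives for one advertisement. To *split label $i$ into $m$ variants*, replace its coordinate by $m$ coordinates. Each output containing $i$ becomes $m$ outputs, each with exactly one variant. The other outputs contain no variant.

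**Theorem 2.** *Let $L=L(\mathcal Y)\ge2$. There is a label whose splitting into $m$ variants gives a space $\mathcal Y_m$ with $L(\mathcal Y_m)=L$ and*
$$
\kappa(\mathcal Y_m)\ \ge\ \frac{(m+1)L}{2(m-1)+L}.
$$
*This is at least $L/3$ for $m=L$ and tends to $L/2$ as $m\to\infty$. Hence a family of output spaces closed under splitting has bounded $\kappa$ if and only if it has bounded $L$.*

*Proof.* Take adjacent $a,b$ at distance $L$, named so that some label $i$ lies in $a\setminus b$, and split $i$.

The outputs that use no variant other than the $j$-th span a face that is a copy of $\operatorname{conv}(\mathcal Y)$. A pair of outputs lying in no such face has the form $(y,j),(y',j')$ with $j\ne j'$. If $y=y'$, its distance is 2. Otherwise it has the same midpoint as $(y,j'),(y',j)$, so it is not an edge. Thus $L(\mathcal Y_m)=L$.

Choose scores that are maximized over $\mathcal Y$ exactly at $a$ and $b$, and give every variant the score of $i$. Multiply all scores by $K\to\infty$. The softmax distribution tends to the uniform distribution on $b$ and the $m$ copies of $a$. Let the target be one copy of $a$. The mode $b$ has loss $L$, while the expected loss tends to $(2(m-1)+L)/(m+1)$. The last claim follows by combining this with Theorem 1. ∎

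In this example $\sum_i\operatorname{Var}(Y_i)\to1$ and $\mathbb E\Delta(Y,b)\to L$ as $m\to\infty$. A loss proportional to $-\Delta(\cdot,b)$ then shows that the coefficient of $\rho T(w)$ in Corollary 1(b) must also grow at least linearly in $L$.

## 5. Sharper Constants: Matroids

Fixed-size slates, slates with a prescribed number of items from each of several disjoint categories, and spanning trees are all bases of matroids. Adjacent vertices of a matroid base polytope differ by one exchange (Gelfand et al., 1987), so $L=2$.

To improve the constant, we use Theorem 4.2 of Anari et al. (2018): for every matroid, the polynomial $\sum_{y\text{ basis}}\prod_{i\in y}z_i$ is log-concave on the positive orthant.

**Theorem 3.** *If $\mathcal Y$ is the set of bases of a matroid, then $\kappa(\mathcal Y)<3.38$. For all subsets of a fixed size, $\kappa(\mathcal Y)=2$. For spanning trees, the supremum of $\kappa$ over all graphs is at least $\sqrt5$.*

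*Proof.* Let $c=0.296$. We show that $\mathbb E\Delta(Y,y^*)\ge ck$, where $k=\Delta(\hat y,y^*)$, for every target $y^*\in\{0,1\}^q$, feasible or not. We use induction on $q$, the case $q=0$ being trivial.

Suppose that $\hat y_i=y_i^*$ for some $i$. Given $Y_i$, the other coordinates follow a softmax distribution on the bases of a minor. If $Y_i=\hat y_i$, then $\hat y$ is still a mode, and the conditional expected loss is at least $ck$. If $Y_i\ne\hat y_i$, Lemma 1 gives a conditional mode that differs from $\hat y$ at $i$ and at most one other coordinate. The conditional expected loss is then at least $1+c(k-1)\ge ck$.

It remains to treat the case where $\hat y$ and $y^*$ differ everywhere. Put $p_i=\Pr[Y_i=\hat y_i]$, so that $k=q$ and $\mathbb E\Delta(Y,y^*)=\sum_ip_i$. Let $\mu_i=\mathbb EY_i$ and $g(z)=\mathbb E\prod_{i\in Y}z_i$. Rescaling variables preserves log-concavity. The tangent plane of $\ln g$ at the all-ones vector therefore gives
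$$
g(z)\le\exp\Big(\sum_i\mu_i(z_i-1)\Big),
$$
which extends to all $z\ge0$ by continuity.

Set $z_i=1/\mu_i$ on $\hat y$ and $z_i=0$ elsewhere. All bases have the same size, so the exponent vanishes, and we obtain $h(\hat y)\le\prod_{i\in\hat y}p_i$. The same argument in the dual matroid gives $h(\hat y)\le\prod_{i\notin\hat y}p_i$. Since $\hat y$ is a mode,
$$
-\tfrac12\sum_i\log p_i\ \le\ -\log h(\hat y)\ \le\ H(Y)\ \le\ \sum_iH_2(p_i).
$$
The function $\psi(p)=H_2(p)+\frac12\log p$ is concave, so the average $\bar p$ of the $p_i$ satisfies $\psi(\bar p)\ge0$. It is increasing on $(0,\frac12]$, and $\psi(0.296)<-0.001$. Hence $\bar p>c$, as required, and $1/c<3.38$.

For subsets of size $r$, run the same induction with $c=\frac12$; conditioning preserves this class. Swapping two labels shows that the $\mu_i$ are ordered like the $\theta_i$. Their average is thus at least $r/q$ on $\hat y$ and at most $r/q$ off it. In the final case this gives $\sum_ip_i\ge(r^2+(q-r)^2)/q\ge q/2$. Concentrating the distribution equally on two adjacent outputs shows that 2 is the best constant.

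For spanning trees, take a path on $n$ vertices and join each vertex to a hub by a spoke. Let $\theta=0$. Let $\hat y$ consist of all spokes, and let $y^*$ be the path plus one spoke. Then $\Delta(\hat y,y^*)=2(n-1)$. A tree with $N$ spokes is within distance $2N$ of $y^*$. By the matrix-tree theorem, $\sum_{\text{trees}}t^N=\det(t\,\mathrm{Id}+\Lambda)$, where $\Lambda$ is the Laplacian of the path. Its eigenvalues are $2-2\cos(\pi j/n)$ for $0\le j<n$. The logarithmic derivative at $t=1$ gives
$$
\mathbb EN=\sum_{j=0}^{n-1}\frac1{3-2\cos(\pi j/n)}=(1+o(1))\frac n{\sqrt5}.
$$
Hence $\kappa\ge\sqrt5-o(1)$. ∎

## 6. Examples

We now apply the results to common prediction problems. To obtain lower bounds, we scale the scores as in Theorem 2, so that the policy becomes uniform on a chosen face.

### 6.1. Do budgets and quotas preserve the guarantee?

Let $\mathcal Y=\{y\in\{0,1\}^q:b\le Ay\le b'\}$, where $A$ has $c$ rows of integers of absolute value at most $a\ge1$. Eisenbrand et al. (2018) proved the following for any integer matrix with $c$ rows and this bound on its entries. An integer kernel vector that is not the sum of two nonzero sign-compatible integer kernel vectors has $\ell_1$ norm at most $(2ca+1)^c$.

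Apply this to the matrix $[A,\,-\mathrm{Id}]$ and the vector $(y'-y,\,A(y'-y))$, where $y,y'\in\mathcal Y$. If this vector splits sign-compatibly as $(g,Ag)+(g',Ag')$, then $y+g$ and $y+g'$ are other feasible outputs with the same midpoint as $y$ and $y'$. Such a pair $y,y'$ is not adjacent. Therefore $L\le(2ca+1)^c$, and Theorem 1 bounds $\kappa$ independently of the number of items.

For a single budget, this gives $\kappa=O(a\log\log a)$. For a nearly matching example, take budget $a\ge2$, with $m$ items of size $a$ and $a$ items of size 1. Make the policy uniform on the outputs that fill the budget, and let the target be one large item. The set of all small items is a mode with loss $a+1$. The expected loss tends to 2 as $m\to\infty$.

### 6.2. Are rankings and label sequences safe?

Encode rankings of the $n=2m+1$ items $0,\dots,2m$ as permutation matrices. Allow only the entries used by the identity, by the transpositions $(0\ j)$ for $1\le j\le m$, and by the cycle $(0\ \ m{+}1\ \cdots\ 2m)$. Every nontrivial cycle passes through $0$, so these $m+2$ permutations are the only vertices of the face.

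Take the identity as the target. The long cycle is a mode and misplaces $m+1$ items. A sample misplaces $(3m+1)/(m+2)<3$ items on average. Thus $\kappa\ge n/6$. Conversely $\kappa\le4n$, since distances are at most $2n$ and the expected loss is at least $\frac12$ whenever the mode is wrong.

Linear-chain models also fail. Consider sequences of length $n$ over $\{\mathsf a,\mathsf a',\mathsf b\}$. Forbid transitions between $\mathsf b$ and the other letters, and allow $\mathsf a'$ only in the first $m=\lceil\log n\rceil$ positions. Under the uniform distribution on the remaining $2^m+1$ sequences, $\mathsf b^n$ is a mode. It differs from the target $\mathsf a^n$ everywhere, while a sample differs in at most $m/2+1$ positions on average.

### 6.3. Does training avoid the bad scores?

Even exact risk minimization need not avoid them. Let the outputs be the singletons $\{1\},\dots,\{m\}$ and one disjoint block of $L-1$ labels, which contains a label $j$. This polytope is a simplex with longest edge $L$. There are two equally likely inputs, both with target $\{1\}$, and a scalar weight $w$. The features are
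$$
\phi(x_1,y)=y_1+\tfrac12y_j,\qquad \phi(x_2,y)=y_j/m .
$$

For $w\le0$, the target has probability at most $1/m$ at both inputs, so the expected Hamming loss is at least $2-2/m$. For $w=m$, it tends to 1 as $m\to\infty$. For large $m$, every near-optimal stochastic policy therefore has $w>0$. Its MAP rule predicts the block at $x_2$ and has expected Hamming loss $L/2$. Every MAP rule with $w<0$ has loss at most 2.

## 7. Conclusion

A guarantee for a softmax policy transfers to its mode when the polytope of outputs has short edges. The Hamming risk then grows by at most a factor $O(L\log\log L)$, and a factor $\Omega(L)$ is unavoidable once labels have variants. This gives a worst-case justification for deploying the argmax of a POEM policy on slates, spanning trees and problems with a few quotas. On rankings and label sequences, a good stochastic policy can have a very poor mode.

Three questions remain open. The first is whether the factor $\log\log L$ can be removed. The second is the exact constant for matroids. The third is whether a similar bound holds for the intermediate policies $h_{\alpha w}$ with $1<\alpha<\infty$.
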